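# The Exact Number of Frequencies That Identify a Generic LFT Descriptor System with Equal-Sized Blocks or Sparse Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many frequency response samples determine the $q$ parameters of a descriptor system whose matrices depend on them through a linear fractional transformation (LFT). The known recursive rank test assumes that a certain transfer function matrix has full normal rank, which makes the problem linear. We remove this assumption for almost every plant of order at least $4N(m_y+m_u)$, where $N$, $m_y$ and $m_u$ are the numbers of frequencies, outputs and inputs. For every parameter structure, all values that reproduce the samples lie in an affine set computable by linear algebra. This leads to a necessary and sufficient condition for generic global identifiability. The condition is solved completely when the parameter matrix consists of equal-sized, equally repeated diagonal blocks, which includes one full block. Counting equations then gives the exact number of frequencies outside two explicit families of exceptions, in which exactly one more is needed. The exact number is also found for sufficiently sparse parameter matrices. Finally, for a large full block, fixed $m_y,m_u\ge2$ and plants of sufficiently high order, identifying all parameter values at once takes asymptotically $\max\{m_y,m_u\}$ times as many frequencies.

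## I. Introduction

In frequency domain identification, a system is excited at finitely many frequencies and its parameters are estimated from the measured responses [2], [3]. Each sample supplies $2m_ym_u$ real numbers, so $q$ parameters need at least $q/(2m_ym_u)$ frequencies. This count does not settle identifiability. The equations may be dependent, and independent nonlinear equations may have several real solutions.

Zhou [1] asked for the required number of frequencies when the system is a descriptor system with an LFT structure. This model class includes networked dynamic systems (NDS). He showed that a number growing with the system degree suffices for an identifiable model, and gave a recursive rank test and a frequency search algorithm. The last two assume that the transfer function matrix (TFM) from the input to an auxiliary output is of full normal row rank (FNRR), or that the dual condition holds. Related rank conditions appear in [4]–[6]. FNRR requires at least as many inputs as the parameter matrix has columns, which is rare in a large system.

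Less is known without it. Sontag [7] proved that $2q+1$ generic experiments separate all distinguishable parameter values of an analytic model, but this bound does not improve with the numbers of inputs and outputs. A Jacobian test is not enough either, since generic local identifiability need not imply generic global identifiability [8].

In this paper we treat generic plants of sufficiently high order, with no normal rank assumption.

- Theorem 1 gives a necessary and sufficient condition for global identifiability from $N$ samples. It holds for every parameter structure.
- Theorem 2 determines the least $N$ for equal-sized, equally repeated blocks, in all dimensions. The equation count fails in exactly two ways. In one, the solution is isolated but need not be unique. In the other, which is described by a continued fraction, even local identifiability fails.
- Theorem 3 determines the least $N$ for sparse parameter matrices. Corollary 1 gives a bound, independent of network size, for an NDS whose subsystems all have external inputs and outputs.
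- Theorem 4 shows that, for a large full block, many more frequencies are needed to identify every parameter value than to identify almost every one.

For example, take an unknown $100\times100$ block in a generic high-order plant with $10$ inputs and $10$ outputs. The test of [1] does not apply, and the bound of [7] is $20001$. The exact number is $51$. For all parameter values at once, it lies between $496$ and $520$.

Two groups of ideas are borrowed. Certifying global uniqueness through the cokernel of a Jacobian is the stress method of rigidity theory [9], [10]. The rank of our Jacobian for block structures is an instance of the generic homomorphism problem for quiver representations, which Schofield [11] solved recursively. Our dimension counts follow his method and its two-vertex form in Reineke [12]. The set $\Lambda_\nu$ below and the operations generating it come from the theory of sums of projections and tight fusion frames [13], [14], and a related rank problem is studied in [15]. We prove the versions needed here. The main contribution is the passage from these linear questions to the real, nonlinear identification problem.

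The following notation is used. The superscripts $T$, $H$ and $\dagger$ denote transpose, conjugate transpose and Moore–Penrose inverse, and $\operatorname{rk}$ denotes rank. The symbols $\mathbf{diag}$ and $\mathbf{col}$ denote diagonal and vertical stacking. FCR and FRR mean full column and full row rank. "Almost every" refers to Lebesgue measure, and "generic" means outside a proper algebraic subset. Basic facts on the stratification and dimension of semialgebraic sets [16] are used freely.

## II. Problem Formulation and Preliminaries

Consider the model of [1],
$$E\,\delta x=A(\theta)x+B(\theta)u,\qquad y=C(\theta)x+D(\theta)u,$$
$$\begin{bmatrix}A(\theta)&B(\theta)\\C(\theta)&D(\theta)\end{bmatrix}
=\begin{bmatrix}A_{xx}&B_{xu}\\C_{yx}&D_{yu}\end{bmatrix}
+\begin{bmatrix}B_{xv}\\D_{yv}\end{bmatrix}[I-P(\theta)D_{zv}]^{-1}P(\theta)\begin{bmatrix}C_{zx}&D_{zu}\end{bmatrix}.\tag{1}$$
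Here $\delta$ is differentiation or the forward shift, and $P(\theta)=\sum_{l=1}^q\theta_lP_l$ is an $m_v\times m_z$ matrix. Let $\mathcal P$ be the real span of the $P_l$.

The square matrix $E$ and the space $\mathcal P$ are fixed. The *plant* $g$ is the list of the nine known real matrices $A_{xx},\dots,D_{zv}$. It ranges over a Euclidean space, and stability is not imposed.

The TFM $H(\lambda,\theta)$ from $u$ to $y$ is sampled at $\lambda_i=j\omega_i$ or $\lambda_i=e^{j\omega_i}$, $i=1,\dots,N$. Assumptions A1) and A2) are in force throughout, and A3) is invoked where stated.

**A1)** The $P_l$ are linearly independent. The parameter set $\Theta\subset\mathbb R^q$ is open and contains $0$.

**A2)** The $2N$ points $\lambda_i,\bar\lambda_i$ are distinct.

**A3)** The order $\operatorname{rk}E$ is at least $4N(m_y+m_u)$.

Some condition on the order is unavoidable, because the whole TFM of a generic plant has at most $(m_y+m_u)\operatorname{rk}E+m_ym_u$ degrees of freedom. When $m_y=m_u$, $q$ is large and $N\approx q/(2m_ym_u)$, A3) is about eight times this necessary order.

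**Definition 1.** A value $\theta\in\Theta$ is *admissible* if $I-P(\theta)D_{zv}$ and all $\lambda_iE-A(\theta)$ are invertible. A *competitor* of an admissible $\theta^{[0]}$ is an admissible $\theta\ne\theta^{[0]}$ with $H(\lambda_i,\theta)=H(\lambda_i,\theta^{[0]})$ for all $i$. For a prescribed $\theta^{[0]}\in\Theta$, the $N$ frequencies are *sufficient* if, for almost every plant, $\theta^{[0]}$ has no competitor.

The plants for which a competitor exists form a semialgebraic set. So if the frequencies are not sufficient, global identifiability fails on a nonempty open set of plants.

A plant is a system from $(u,v)$ to $(y,z)$, and (1) results from setting $v=P(\theta)z$. For $\Delta\in\mathcal P$ with $I-\Delta D_{zv}$ invertible, let $g^\Delta$ be the plant obtained by substituting $\Delta z+v$ for $v$. The map $g\mapsto g^\Delta$ is rational, and $(g^\Delta)^\Gamma=g^{\Delta+\Gamma}$. It is therefore a diffeomorphism between open sets of full measure. Replacing $g$ by $g^{P(\theta^{[0]})}$ and translating $\Theta$, we take $\theta^{[0]}=0$. We identify a competitor $\theta$ with $\Delta=P(\theta)$.

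Let $G_{yu},G_{yv},G_{zu},G_{zv}$ be the four TFMs of the plant, and put
$$\mathbf H(g)=(G_{yu}(\lambda_i))_{i=1}^N,\quad L_i=G_{yv}(\lambda_i),\quad R_i=G_{zu}(\lambda_i),\quad T_i=G_{zv}(\lambda_i).$$
Suppose that $0$ is admissible and $I-\Delta D_{zv}$ is invertible. By the standard LFT identities [1], the closed-loop pencil is invertible at $\lambda_i$ exactly when $I-T_i\Delta$ is, and then
$$\mathbf H(g^\Delta)-\mathbf H(g)=\big(L_i\Delta(I-T_i\Delta)^{-1}R_i\big)_{i=1}^N.\tag{2}$$

The first lemma transfers statements about samples to statements about plants. All proofs are in the Appendix.

**Lemma 1.**

1. Any complex $p\times p'$ matrices $M_1,\dots,M_N$ are the values at $\lambda_1,\dots,\lambda_N$ of a real strictly proper system of order $2N\min\{p,p'\}$ with all eigenvalues zero.
2. Let $\operatorname{rk}E\ge2N\max\{m_y,m_u\}$. For almost every plant, the maps
$$K\mapsto\big(C_{yx}(\lambda_iE-A_{xx})^{-1}K\big)_i,\qquad K\mapsto\big(K(\lambda_iE-A_{xx})^{-1}B_{xu}\big)_i$$
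from real matrices to $N$-tuples of complex matrices are onto. A property of almost every $(L_i,R_i)_i$ holds for almost every plant.
3. Let $\operatorname{rk}E\ge2N(m_u+m_v)$. Every tuple of samples of the four TFMs is attained by some plant, and a property of almost every such tuple holds for almost every plant.

## III. Parameter Identifiability

The derivative of (2) at $\Delta=0$ is the real-linear map
$$J:\mathcal P\to(\mathbb C^{m_y\times m_u})^N,\qquad J\Delta=(L_i\Delta R_i)_i .$$
Following [9], call $S=(S_i)_i\in(\mathbb C^{m_u\times m_y})^N$ a *stress* if $\operatorname{Re}\sum_i\operatorname{tr}(S_iL_i\Delta R_i)=0$ for all $\Delta\in\mathcal P$. Define
$$\mathcal C=\{\Delta\in\mathcal P:\ S_iL_i\Delta=0,\ \ \Delta R_iS_i=0\ \text{ for all $i$ and all stresses $S$}\}.\tag{3}$$

Let the columns of $X$ be a basis of the real vectors annihilated by all $S_iL_i$. Let the rows of $Y$ be a basis of the real row vectors annihilating all $R_iS_i$. Then $\mathcal C$ consists of the elements of $\mathcal P$ of the form $XKY$.

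All these objects come from solving linear equations, which can be done over the field of rational functions of the real and imaginary parts of $(L_i,R_i)_i$. Hence there is a set $\Omega$, the complement of a proper real algebraic set, on which $J$ has its maximal rank and on which $X$, $Y$ and bases of the stress space, of $\mathcal C$ and of $J\mathcal C$ depend rationally on $(L_i,R_i)_i$.

**Lemma 2.** On $\Omega$, one has $\ker J\subset\mathcal C$, and $J\mathcal C$ is the set of all tuples $(L_iXK_iYR_i)_i$ with arbitrary complex $K_i$.

Thus the nonlinear map (2) sends $\mathcal C$ into the image of its own linearization on $\mathcal C$. Along $\mathcal C$, the samples contain no redundant equation that could reject a second solution. The next theorem shows that this is the only place where a second solution can occur.

**Theorem 1.** Let $\mathcal P$ be arbitrary, and assume A3).

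1. For almost every plant, every competitor belongs to $\mathcal C$.
2. The $N$ frequencies are sufficient if and only if, for almost every choice of complex matrices $(L_i,R_i)_i$, no nonzero $\Delta\in\mathcal C$ satisfies
$$\operatorname{rk}(L_i\Delta)+\operatorname{rk}(\Delta R_i)\le\operatorname{rk}\Delta,\qquad i=1,\dots,N.\tag{4}$$

Part 1 and the "if" half of part 2 need only $\operatorname{rk}E\ge2N\max\{m_y,m_u\}$.

The condition depends only on $\mathcal P$, $m_y$, $m_u$ and $N$. It does not involve the frequencies, $E$, $\Theta$ or $\theta^{[0]}$. When it holds, Fubini's theorem shows that for almost every plant, almost every parameter value is globally identified by almost every choice of $N$ frequencies.

If the $R_i$ are of FRR, (4) becomes $L_i\Delta=0$, which is the linear condition behind Theorem 1 of [1]. In general (4) is not linear, but linear algebra often decides the question. The frequencies are sufficient if $\mathcal C=\{0\}$ generically. They are not sufficient if, generically, $J$ has a kernel or $\mathcal C$ contains a matrix of rank at least $m_y+m_u$.

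## IV. Determination of the Number of Frequency Samples

We first consider the structure
$$P(\theta)=\mathbf{diag}\{I_k\otimes\Delta_l\,|_{l=1}^f\},\qquad \Delta_l\in\mathbb R^{a\times b}\ \text{unknown}.\tag{5}$$
Here $q=fab$, $m_v=fka$ and $m_z=fkb$. This covers a full block ($f=k=1$), repeated scalars ($a=b=1$), decentralized blocks ($k=1$) and several copies of one unknown component ($f=1$).

For an even integer $\nu\ge2$, define
$$p_0=0,\qquad p_{m+1}=\frac1{\nu(1-p_m)},\qquad \mathcal I_\nu=\{\xi:\nu\xi(1-\xi)\ge1\}.\tag{6}$$
For $\nu=2$ the sequence is $0,\tfrac12,1$ and stops, and $\mathcal I_2$ is empty. For $\nu\ge4$ it increases to the left endpoint of the interval $\mathcal I_\nu$.

Let $\Lambda_\nu$ consist of $\mathcal I_\nu$ and all the points $p_m$ and $1-p_m$. Write $\lfloor\alpha\rfloor_\nu$ for the largest element of $\Lambda_\nu$ not exceeding $\alpha$. The components of $[0,1]\setminus\Lambda_\nu$, called *gaps*, are the intervals $(p_m,p_{m+1})$ and $(1-p_{m+1},1-p_m)$. By (6), every gap $(\xi,\xi')$ satisfies
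$$\nu\,\xi'(1-\xi)=1.\tag{7}$$
Also, $\Lambda_\nu$ is invariant under $\xi\mapsto1-\xi$, and $\Lambda_\nu\setminus\{0\}$ is invariant under $\xi\mapsto1/(\nu\xi)$.

Three lemmas are needed. In them, $n,f,k$ are positive integers with $\nu=nfk^2$ even, and the following terms are used.

- A matrix of the form $\mathbf{diag}\{I_k\otimes X_l|_{l=1}^f\}$ is *patterned*, and so is its range. The range is *even* if all $X_l$ have the same rank.
- A *family of type $(a,r)$* is an $n$-tuple of complex $r\times fka$ matrices. Its *ratio* is $\min\{1,r/(fka)\}$.

**Lemma 3.** Let the type $(a,r)$ have ratio $\alpha$.

1. If $\alpha$ lies in a gap $(\xi,\xi')$, then $(a,r)=(a_1,r_1)+(a_2,r_2)$ with integers $a_1,a_2\ge1$, $r_1=\xi fka_1$ and $r_2=\xi'fka_2$.
2. For a generic family $(L_i)$ and every even patterned subspace $\mathcal U$, one has $\max_i\dim L_i\mathcal U\ge\lfloor\alpha\rfloor_\nu\dim\mathcal U$.
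3. If $\alpha\notin\mathcal I_\nu$, then for a generic family and every patterned subspace $\mathcal U$, one has $\frac1n\sum_i\dim L_i\mathcal U\ge\lfloor\alpha\rfloor_\nu\dim\mathcal U$.

Let $(L_i)$ and $(R_i^T)$ be families of types $(a,r)$ and $(b,s)$, with ratios $\alpha$ and $\beta$. Let $J_{\mathbb C}$ send a complex patterned $\Delta$ with $a\times b$ blocks to $(L_i\Delta R_i)_{i=1}^n$. A *complex stress* is a tuple $(S_i)_{i=1}^n$ with $\sum_i\operatorname{tr}(S_iL_i\Delta R_i)=0$ for all such $\Delta$.

**Lemma 4.** The following hold for generic families.

1. If $\nu\lfloor\alpha\rfloor_\nu\lfloor\beta\rfloor_\nu\ge1$, then $J_{\mathbb C}$ is injective.
2. If the inequality is strict, there is a complex stress for which the equations $S_iL_i\Delta=0$, $\Delta R_iS_i=0$, $i=1,\dots,n$, have no nonzero patterned solution.
3. If $\xi,\eta\in\Lambda_\nu$ satisfy $\nu\xi\eta=1$, $r\le\xi fka$ and $s\le\eta fkb$, then $J_{\mathbb C}$ is onto.

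These lemmas apply to the real problem with $n=2N$, $L_{N+i}=\bar L_i$ and $R_{N+i}=\bar R_i$. A nonzero polynomial in the $2N$ pairs stays nonzero under this substitution, so generic properties hold for almost every $(L_i,R_i)_{i\le N}$. Moreover, $J_{\mathbb C}$ is the complexification of $J$. The complex stresses are therefore spanned by the tuples $(S,\bar S)$ with $S$ a stress.

**Lemma 5.** Let $n=2N$, and let $\xi,\eta\in\Lambda_\nu$ satisfy $\nu\xi\eta=1$. Let the integers $a_1,a_2\ge1$ and $r_1,r_2$ satisfy
$$(1-\eta)fka_1\le r_1\le fka_1,\qquad 0\le r_2\le\xi fka_2 .$$
There is a nonempty open set of $N$-tuples $(L_i)$ of complex $(r_1+r_2)\times fk(a_1+a_2)$ matrices with the following property. For each tuple in it, some real patterned FCR matrix $Z$ with $(a_1+a_2)\times a_1$ blocks satisfies $\operatorname{rk}(L_iZ)\le r_1$ for all $i$.

We can now state the main result.

**Theorem 2.** Assume A3) and the structure (5). Put
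$$\alpha=\min\{1,m_y/m_v\},\qquad\beta=\min\{1,m_u/m_z\},\qquad\nu=2Nfk^2 .$$
The $N$ frequencies are sufficient if and only if $\nu\alpha\beta\ge1$ and neither of the following occurs.

**E1)** $\nu\alpha\beta=1$ and $\alpha+\beta\le1$.

**E2)** For some $m\ge1$, one of $\alpha,\beta$ lies in $(p_m,p_{m+1})$ and the other lies in $(1-p_m,1-p_{m-1})$.

In case E1), $J$ is bijective for almost every plant, but competitors exist on a nonempty open set of plants. In case E2), for every plant of any order, almost every admissible value has competitors arbitrarily close to it.

Let $N_0=\lceil1/(2fk^2\alpha\beta)\rceil$. The least $N$ satisfying the condition is $N_0+1$ if E1) or E2) occurs at $N=N_0$, and is $N_0$ otherwise.

When $m_y\le m_v$ and $m_u\le m_z$, the inequality $\nu\alpha\beta\ge1$ is the equation count $2Nm_ym_u\ge q$. Case E2) forces $\alpha+\beta>1$. Hence, whenever $m_y/m_v+m_u/m_z\le1$, the least number is
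$$N=\Big\lfloor\frac{q}{2m_ym_u}\Big\rfloor+1.\tag{8}$$
In this range a single surplus real equation is necessary and sufficient for generic global identifiability.

Three full-block examples with $N=2$ show the different behaviors. Here $\nu=4$ and $p_m=m/(2m+2)$.

| $m_v\times m_z$ | $m_y\times m_u$ | $q$ | Real equations | Outcome |
|---|---|---|---|---|
| $3\times4$ | $1\times3$ | 12 | 12 | Sufficient |
| $4\times4$ | $2\times2$ | 16 | 16 | E1): local identifiability, but not sufficient |
| $10\times7$ | $3\times6$ | 70 | 72 | E2): local identifiability fails |

For sparse structures, Theorem 1 and a direct dimension count give the answer.

**Theorem 3.** Assume A3). Suppose that each row of $P(\theta)$ depends on at most $d_r$ of the parameters, that each column depends on at most $d_c$ of them, and that $q\ge(d_r+d_c)(m_y+m_u)$. Then the $N$ frequencies are sufficient if and only if $2Nm_ym_u>q$, so the least number is again (8).

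The plant of an NDS is block diagonal, so it is not generic in the above sense. Lemma 4 still applies to each pair of its subsystems.

**Corollary 1.** Let any number of subsystems be connected by $v=\Phi z$, with $\Phi$ completely unknown. Suppose that subsystem $h$ has port dimensions $m_{y,h},m_{u,h},m_{v,h},m_{z,h}\ge1$ and order at least $2N(m_{u,h}+m_{v,h})$. Put
$$\alpha=\min_h\min\{1,m_{y,h}/m_{v,h}\},\qquad\beta=\min_h\min\{1,m_{u,h}/m_{z,h}\}.$$
If $N\ge\frac1{2\alpha\beta}+\frac32$, then for almost every choice of the subsystems and of $\Phi$, the matrix $\Phi$ has no competitor.

When all subsystems have the same port dimensions, $\frac1{2\alpha\beta}$ frequencies are necessary by counting. The bound is then optimal up to an additive constant.

## V. Frequency Samples for All Parameter Values

The preceding results allow a null set of exceptional parameter values. Lemma 3 of [1] concerns frequency sets that separate every pair of values. This requirement is much more expensive.

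**Theorem 4.** Let $P(\theta)$ be a full block, so that $q=m_vm_z$. Assume $2\le m_y<m_v$, $2\le m_u<m_z$ and $\operatorname{rk}E\ge2N(m_u+m_v)$. Put $\mu=\min\{m_y,m_u\}$.

1. If $2N\mu\ge q+2(m_v+m_z)$, then for almost every plant no admissible value has a competitor.
2. If $2N\mu\le q-\max\{m_v,m_z\}$, then on a nonempty open set of plants some admissible value has a competitor.

For fixed $m_y,m_u$ and $m_v,m_z\to\infty$, the threshold is $(1+o(1))\,q/(2\mu)$. This is asymptotically $\max\{m_y,m_u\}$ times the number (8).

## VI. Concluding Remarks

Generic global identifiability from finitely many frequency samples has been characterized without a normal rank assumption, for plants satisfying A3). The least number of frequencies has been found for equal-sized, equally repeated blocks and for sufficiently sparse parameter matrices. It never exceeds the counting bound by more than one, and all the exceptions have been listed.

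These results concern uniqueness. They do not bound the sloppiness metrics of [1] or give a reconstruction algorithm. Closed formulas for unequal blocks and for plants of lower order remain open, as does the complexity of checking (4) for an arbitrary structure.

## Appendix: Proof of Some Technical Results

**Proof of Lemma 1.** Lagrange interpolation at the $2N$ points of A2) gives a real polynomial matrix $M(\lambda)$ of degree less than $2N$ with $M(\lambda_i)=\lambda_i^{2N}M_i$. The TFM $\lambda^{-2N}M(\lambda)$ has a controller form of order $2Np'$, whose pair $(A,B)$ does not depend on the $M_i$. It also has an observer form of order $2Np$, whose pair $(A,C)$ does not depend on them. This proves part 1.

Row and column operations bring $E$ to $\mathbf{diag}\{I,0\}$. Any realization of order at most $\operatorname{rk}E$ can then be embedded by adding decoupled states. Hence each map in part 2 is onto for some plant. Under the hypothesis of part 3, so is
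$$K\mapsto\big(K(\lambda_iE-A_{xx})^{-1}[B_{xu}\ \ B_{xv}]\big)_i .$$
These maps depend rationally on the plant, so they are onto for almost every plant.

With the other matrices fixed, $(L_i,R_i)_i$ is therefore a surjective affine function of $(B_{xv},C_{zx})$. In part 3, the samples of the four TFMs are a surjective affine function of $(C_{yx},C_{zx})$. Fubini's theorem completes the proof. $\Diamond$

**Proof of Lemma 2.** Every element of $J\mathcal C$ has the stated form. Conversely, a tuple $(L_iXK_iYR_i)_i$ is annihilated by all stresses, so it equals $J\Delta$ for some $\Delta\in\mathcal P$. We show that every such $\Delta$ lies in $\mathcal C$. The choice $K_i=0$ then also gives $\ker J\subset\mathcal C$.

Move $(L_i,R_i)_i$ in an arbitrary direction $(\dot L_i,\dot R_i)_i$. On $\Omega$, any stress $S$ and the matrix $X$ extend smoothly along this motion. Differentiate $S_iL_iX=0$ and multiply on the left by $YR_i$. Since $YR_iS_i=0$, this gives $YR_i\dot S_iL_iX=0$. Therefore
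$$\operatorname{tr}(\dot S_iL_i\Delta R_i)=\operatorname{tr}(\dot S_iL_iXK_iYR_i)=0 .$$
Differentiating the identity that defines a stress now yields
$$\operatorname{Re}\sum_i\operatorname{tr}\big(S_i\dot L_i\Delta R_i+S_iL_i\Delta\dot R_i\big)=0 .$$
The direction was arbitrary, so $\Delta R_iS_i=0$ and $S_iL_i\Delta=0$. $\Diamond$

**Proof of Theorem 1.**

*Part 1.* The pairs $(g,\Delta)$ in which $\Delta$ is a competitor form a semialgebraic set, hence a finite union of smooth manifolds. By Sard's theorem, almost every $g$ is a regular value of the projection of each of these manifolds to the space of plants. Fix such a $g$ for which also $(L_i,R_i)_i\in\Omega$ and the maps of Lemma 1(2) are onto. Any competitor $\Delta$ then extends to a smooth function $\Delta(\cdot)$ near $g$ with
$$\mathbf H\big(\tilde g^{\,\Delta(\tilde g)}\big)=\mathbf H(\tilde g).\tag{a1}$$

Let $J'$ be the map $J$ of the plant $g^\Delta$. For $\Gamma\in\mathcal P$, differentiate (a1) along $\tilde g=g^{\varepsilon\Gamma}$. This gives $J'(\Gamma+\dot\Delta)=J\Gamma$, so $\operatorname{im}J\subset\operatorname{im}J'$. Since $J$ has the maximal possible rank, the two images are equal.

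Put $\tilde\Delta=(I-\Delta D_{zv})^{-1}\Delta=\Delta(I-D_{zv}\Delta)^{-1}$. For a real matrix $K$, move the plant in the direction
$$\dot B_{xv}=-K,\qquad[\dot A_{xx}\ \ \dot B_{xu}]=K\tilde\Delta\,[C_{zx}\ \ D_{zu}].$$
By (1), this motion leaves the closed-loop matrices at the fixed value $\Delta$ unchanged. Differentiating (a1) therefore gives
$$\big(C_{yx}(\lambda_iE-A_{xx})^{-1}K\tilde\Delta R_i\big)_i=J'\dot\Delta\in\operatorname{im}J .$$
By Lemma 1(2), $(M_i\tilde\Delta R_i)_i\in\operatorname{im}J$ for all complex $M_i$. Pairing with a stress gives $\tilde\Delta R_iS_i=0$, and hence $\Delta R_iS_i=0$.

The dual motion is
$$\dot C_{zx}=-K,\qquad\mathbf{col}\{\dot A_{xx},\dot C_{yx}\}=\mathbf{col}\{B_{xv},D_{yv}\}\tilde\Delta K .$$
It gives $S_iL_i\Delta=0$ in the same way. Thus $\Delta\in\mathcal C$.

*Part 2, "if".* Let $\Delta$ have rank $\kappa$, and write $\Delta=UV$ with $U$ of FCR and $V$ of FRR. Then
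$$L_i\Delta(I-T_i\Delta)^{-1}R_i=(L_iU)(I_\kappa-VT_iU)^{-1}(VR_i).\tag{a2}$$
If these products vanish, Sylvester's rank inequality gives (4). So for almost every plant, a competitor is a nonzero element of $\mathcal C$ satisfying (4). By Lemma 1(2), the hypothesis excludes this for almost every plant.

*Part 2, "only if".* Suppose the condition fails. Then some $(L_i,R_i)_i\in\Omega$ admits a nonzero $\Delta_0=UV\in\mathcal C$ satisfying (4). We first build one plant on which $\Delta_0$ reproduces the samples. By transposition, assume $m_u\le m_y$.

By (4), $\ker(L_iU)$ contains a subspace of the same dimension as $\operatorname{im}(VR_i)$. These two subspaces have a common complement. Let $W_i$ be an invertible matrix that maps $\operatorname{im}(VR_i)$ onto the chosen subspace and is the identity on the complement. Put
$$T_i=V^\dagger(I-W_i^{-1})U^\dagger .$$
Then $\operatorname{rk}T_i\le m_u$ and $I-VT_iU=W_i^{-1}$, so (a2) vanishes.

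Factor each $T_i$ through $\mathbb C^{m_u}$. Apply Lemma 1(1) to the two factors, to the $L_i$ and to the $R_i$, and take $G_{yu}=0$. This gives a strictly proper realization of order at most $2Nm_y+6Nm_u\le4N(m_y+m_u)$. By A3) it embeds in a plant $g_0$, and $\mathbf H(g_0^{\Delta_0})=\mathbf H(g_0)$.

It remains to pass from $g_0$ to an open set. Use the rational basis on $\Omega$ to write the elements of $\mathcal C$ as $\Gamma(g,\zeta)$, linearly in $\zeta$, with $\Delta_0=\Gamma(g_0,\zeta_0)$. For $\Gamma\in\mathcal C$, the matrix $\Gamma(I-T_i\Gamma)^{-1}$ has the form $XK_iY$. By (2) and Lemma 2,
$$\mathbf H\big(g^{\Gamma(g,\zeta)}\big)-\mathbf H(g)\in J\mathcal C .$$
Let $\psi(g,\zeta)$ be the coordinates of this difference in the rational basis of $J\mathcal C$. Then $\psi(g_0,0)=\psi(g_0,\zeta_0)=0$, and $\partial_\zeta\psi(g_0,0)$ is onto.

By the implicit function theorem, for every $(g,\zeta)$ near $(g_0,\zeta_0)$ there is a $\zeta'$ near $0$ with $\psi(g,\zeta')=\psi(g,\zeta)$. So the nonzero matrix $\Gamma(g,\zeta'-\zeta)$ reproduces the samples of the plant $g^{\Gamma(g,\zeta)}$.

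The rational map $(g,\zeta)\mapsto g^{\Gamma(g,\zeta)}$ is a submersion at $\zeta=0$, and hence outside a proper algebraic set. The plants just obtained therefore contain a nonempty open set, on which the second solutions are bounded. Multiplying $B_{xv},D_{yv},D_{zv}$ by a large constant divides these solutions by that constant and puts them in $P(\Theta)$. $\Diamond$

**Proof of Lemma 3.** Split $L_i$ into $r\times a$ blocks $L_{ilc}$, with $l\le f$ and $c\le k$. Call a family *balanced* with ratio $\xi=r/(fka)$ if
$$L_iL_i^H=I_r\ \text{ for all }i,\qquad\sum_{i,c}L_{ilc}^HL_{ilc}=nk\xi\,I_a\ \text{ for all }l .$$
Two operations preserve this property.

- Replace each $L_i$ by the rows that complete it to a unitary matrix. The type becomes $(a,fka-r)$ and the ratio becomes $1-\xi$.
- If $\xi>0$, exchange $n$ with $f$ and set $L'_{lic}=(nk\xi)^{-1/2}L_{ilc}^H$. The type becomes $(r,a)$, the number $\nu$ is unchanged, and the ratio becomes $1/(\nu\xi)$.

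Both act on types by integer matrices of determinant $-1$.

The family of type $(1,0)$ is balanced with ratio $0$. Start from it with $n$ and $f$ exchanged and apply the two operations. The result is a balanced family of type $(nk,1)$ and ratio $p_1$. So the endpoints of the gap $(p_0,p_1)$ are the ratios of two balanced families whose types form a basis of $\mathbb Z^2$. This holds for every factorization $\nu=nfk^2$.

The first operation carries this property from $(p_m,p_{m+1})$ to $(1-p_{m+1},1-p_m)$. If $p_{m+1}<1$, the second carries it on to $(p_{m+1},p_{m+2})$. By induction it holds for every gap $(\xi,\xi')$. A type with ratio in $[\xi,\xi')$ is thus a nonnegative integer combination of the two basis types. This proves part 1.

Part 3 is trivial for $\alpha=1$, since the $L_i$ are then generically injective. Otherwise $\alpha\in[\xi,\xi')$ for a gap with $\xi=\lfloor\alpha\rfloor_\nu$. A blockwise direct sum of balanced families gives a family of type $(a,r)$ with $L_iL_i^H=I$ and $\sum_{i,c}L_{ilc}^HL_{ilc}\ge nk\xi I$. If $\Pi$ is the orthogonal projector onto a patterned subspace $\mathcal U$, then
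$$\sum_i\dim L_i\mathcal U\ \ge\ \sum_i\operatorname{tr}(L_i\Pi L_i^H)\ \ge\ n\xi\dim\mathcal U .$$
The patterned subspaces form finitely many products of complex Grassmannians, which are projective varieties. So the families that violate the inequality of part 3 for some $\mathcal U$ form an algebraic set. The example shows that this set is proper. This proves part 3, and also part 2 for $\alpha\notin\mathcal I_\nu$.

Now let $\alpha\in\mathcal I_\nu$, and suppose that part 2 fails. Then there are $d\ge1$ and $\rho$, with $\xi:=\rho/(fkd)<\alpha$, such that a generic family admits subspaces $\mathcal U_l\subset\mathbb C^a$ of dimension $d$ and $\mathcal V_i\subset\mathbb C^r$ of dimension $\rho$ with $L_{ilc}\mathcal U_l\subset\mathcal V_i$. Generic $L_i$ are onto, so $d<a$. Put $\eta=(r-\rho)/(fk(a-d))$. Since $\alpha$ is a weighted average of $\xi$ and $\eta$, we have $\eta>\alpha$.

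For fixed subspaces, the inclusions are $nfkd(r-\rho)$ independent linear conditions. They can be met for a generic family only if
$$fd(a-d)+n\rho(r-\rho)\ \ge\ nfkd(r-\rho).$$
Dividing by $fd(a-d)$ gives $\nu\eta(1-\xi)\le1$. But $\nu\eta(1-\xi)>\nu\alpha(1-\alpha)\ge1$, a contradiction. $\Diamond$

**Proof of Lemma 4.** Split $L_i$ into $r\times a$ blocks $L_{ilc}$, and $R_i$ into $b\times s$ blocks $R_{ilc}$. For each $l$, stack the $L_{ilc}$ vertically into $\mathbf L_l$ and the $R_{ilc}$ horizontally into $\mathbf R_l$, over all $(i,c)$. Put $\mathbf S=\mathbf{diag}\{I_k\otimes S_i|_{i=1}^n\}$. Then $S$ is a complex stress exactly when $\mathbf R_l\mathbf S\mathbf L_l=0$ for all $l$.

Let $D$ be the dimension of the space of pairs of families, and let $h$ be the generic dimension of $\ker J_{\mathbb C}$. Over the pairs where $J_{\mathbb C}$ has maximal rank, the complex stresses form a vector bundle. Its total space is irreducible, of dimension
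$$D+nrs-fab+h.\tag{a3}$$
The ranks of $S_i$, $\mathbf S\mathbf L_l$ and $\mathbf R_l\mathbf S$ are constant on a dense Zariski open subset of it. The total space is invariant under permutations of the indices $i$ and of the indices $l$, so these ranks do not depend on $i$ or $l$. Call them $t$, $a-d$ and $b-e$, and put $w=a-d$. A generic pair of families has a complex stress with these ranks.

We now count the triples with these ranks in another order. The choice of $S$ has dimension $nt(r+s-t)$, and $\operatorname{rk}\mathbf S=nkt$. Given $S$, the condition $\operatorname{rk}(\mathbf S\mathbf L_l)=w$ has codimension $(nkt-w)d$. Given also $\mathbf L_l$, the equation $\mathbf R_l\mathbf S\mathbf L_l=0$ has codimension $wb$. So (a3) is at most
$$D+nt(r+s-t)-f\big[(nkt-w)d+wb\big].$$
Rearranging,
$$h\le fd\,(b-nkt+w)-n(r-t)(s-t).$$
The matrix $\mathbf R_l$ annihilates a $w$-dimensional subspace of $\operatorname{im}\mathbf S$, so $b-e\le nkt-w$. Therefore
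$$h\le fde-n(r-t)(s-t).$$

The spaces $\ker(\mathbf S\mathbf L_l)$ define an even patterned subspace of dimension $fkd$, which $L_i$ maps into $\ker S_i$. Lemma 3(2) gives $r-t\ge\lfloor\alpha\rfloor_\nu fkd$. In the same way, $s-t\ge\lfloor\beta\rfloor_\nu fke$. Hence
$$0\le h\le fde\,\big(1-\nu\lfloor\alpha\rfloor_\nu\lfloor\beta\rfloor_\nu\big).$$
This proves part 1.

Under the strict inequality it forces $d=0$ or $e=0$. The equations of part 2 say that $\mathbf S\mathbf L_l\Delta_l=0$ and $\Delta_l\mathbf R_l\mathbf S=0$ for every $l$, so they imply $\Delta=0$.

Part 3 is trivial if $rs=0$. Otherwise, the transpose of $J_{\mathbb C}$ is
$$(Z_i)_i\mapsto\Big(\sum_{i,c}L_{ilc}^TZ_iR_{ilc}^T\Big)_l .$$
This is a map of the same kind, with $n$ and $f$ exchanged and with types $(r,a)$ and $(s,b)$. Its ratios are at least $1/(\nu\xi)=\eta$ and $1/(\nu\eta)=\xi$. It is therefore injective by part 1. $\Diamond$

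**Proof of Lemma 5.** Apply Lemma 4(3) to the types $(a_2,r_2)$ and $(a_1,fka_1-r_1)$. It gives matrices $L_i''$ and FCR matrices $R_i$, $i\le N$, such that $\Gamma\mapsto(L_i''\Gamma R_i)_{i\le N}$ is onto. Here $\Gamma$ ranges over the real patterned matrices with $a_2\times a_1$ blocks.

Choose $L_i'$ with $r_1$ rows and kernel $\operatorname{im}R_i$, and choose $W_i$ with $L_i'W_i=I$. Order the coordinates so that the first $a_1$ of every block come first, and put $Z=\mathbf{col}\{I,\Gamma\}$. At $L_i=\mathbf{diag}\{L_i',L_i''\}$,
$$L_iZ\,[W_i\ \ R_i]=\begin{bmatrix}I_{r_1}&0\\L_i''\Gamma W_i&L_i''\Gamma R_i\end{bmatrix},$$
and $[W_i\ \ R_i]$ is invertible.

For nearby $L_i$ and small $\Gamma$, the rank of $L_iZ$ is $r_1$ exactly when the Schur complement of the leading block vanishes. At the base point these Schur complements vanish for $\Gamma=0$, and their derivative in $\Gamma$ is onto. The implicit function theorem gives a real solution $\Gamma$ for all nearby $(L_i)$. $\Diamond$

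**Proof of Theorem 2.** Put $\xi=\lfloor\alpha\rfloor_\nu$ and $\eta=\lfloor\beta\rfloor_\nu$. We first show that $\nu\xi\eta<1$ if and only if $\nu\alpha\beta<1$ or E2) holds.

In case E2), $\nu\xi\eta=\nu p_m(1-p_m)<1$ by (7). Conversely, let $\nu\xi\eta<1\le\nu\alpha\beta$. Then $\xi\ge p_1>0$. Since $1/(\nu\xi)\in\Lambda_\nu$, we have $\beta<1/(\nu\xi)$, and hence $\alpha>\xi$. So $\alpha$ lies in a gap $(\xi,\xi')$, and $1/(\nu\xi')<\beta<1/(\nu\xi)$. By (6), this is E2).

*Case $\nu\xi\eta<1$.* For $(L_i)$ in a nonempty open set, there is a real patterned FCR matrix $Z_1$ with $a\times d$ blocks, $d\ge1$, such that $\operatorname{rk}(L_iZ_1)\le\xi fkd$ for all $i$. If $\alpha=\xi$, take $Z_1=I$. Otherwise use Lemma 3(1), and apply Lemma 5 with the pair $(\xi',1-\xi)$, which is allowed by (7).

Likewise, for $(R_i)$ in a nonempty open set there is such a matrix $Z_2$ with $b\times e$ blocks, $e\ge1$, and $\operatorname{rk}(Z_2^TR_i)\le\eta fke$.

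The matrices $Z_1\Gamma Z_2^T$, with $\Gamma$ real and patterned, form a subspace of $\mathcal P$ of dimension $fde$. Its image under $J$ has real dimension at most
$$2N\xi\eta f^2k^2de=\nu\xi\eta\,fde<fde .$$
So all $q\times q$ minors of $J$ vanish on an open set, and hence identically. For every plant, the rational map from $\theta$ to the samples then has rank less than $q$ at every admissible value. By the constant rank theorem, almost every admissible value has competitors arbitrarily close to it. The same theorem gives a competitor of $0$ for almost every plant.

*Case $\nu\xi\eta>1$.* Lemma 4(2) gives $\mathcal C=\{0\}$ for almost every $(L_i,R_i)_i$. The frequencies are sufficient by Theorem 1.

*Case $\nu\xi\eta=1$ and $\xi+\eta>1$.* Here $\nu\xi(1-\xi)<1$, so $\xi\notin\mathcal I_\nu$ and therefore $\alpha\notin\mathcal I_\nu$. Similarly $\beta\notin\mathcal I_\nu$. Apply Lemma 3(3) to the column and row spaces of a nonzero $\Delta\in\mathcal P$. This gives
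$$\frac1N\sum_{i=1}^N\big[\operatorname{rk}(L_i\Delta)+\operatorname{rk}(\Delta R_i)\big]\ge(\xi+\eta)\operatorname{rk}\Delta>\operatorname{rk}\Delta .$$
So (4) is impossible, and the frequencies are sufficient.

*Case $\nu\xi\eta=1$ and $\xi+\eta\le1$.* Now $\xi,\eta\in\mathcal I_\nu$. By (7), no gap has its left endpoint in $\mathcal I_\nu$, so $\alpha=\xi$ and $\beta=\eta$. Conversely, E1) implies $\alpha,\beta\in\mathcal I_\nu$. This case is therefore exactly E1).

By Lemma 4(1) and equality of dimensions, $J$ is generically bijective. There is then no nonzero stress, so $\mathcal C=\mathcal P$. By transposition, assume $a\le b$.

We claim that for $(R_i)$ in a nonempty open set, some real patterned FCR matrix $Z$ with $b\times a$ blocks satisfies $\operatorname{rk}(Z^TR_i)\le m_v-m_y$ for all $i$. Put $r_2=m_u+m_y-m_v$. If $r_2\le0$, any such $Z$ works. Otherwise
$$0<r_2=\beta m_z-(1-\alpha)m_v\le\beta fk(b-a),$$
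so $b>a$. Apply Lemma 5 to $(R_i^T)$, with the pair $(\beta,\alpha)$, with $(a_1,r_1)=(a,m_v-m_y)$ and with $a_2=b-a$. This proves the claim.

The matrix $\Delta=Z^T$ lies in $\mathcal C$, has rank $m_v$ and satisfies (4). By Theorem 1, the frequencies are not sufficient.

*The least number.* Since $1/\nu\le p_m\le1/2$ in case E2), that case implies
$$\alpha\beta<p_{m+1}(1-p_{m-1})=\frac1{\nu^2p_m(1-p_m)}\le\frac1{\nu-1}.\tag{a4}$$
For $N\ge N_0+1$ we have $(\nu-2)\alpha\beta\ge1$, which excludes both E1) and E2). $\Diamond$

**Proof of Theorem 3.** Fix $\Delta$ of rank $\kappa\ge1$, and fix $T_i$ with $I-T_i\Delta$ invertible. The matrix $\Delta'=\Delta(I-T_i\Delta)^{-1}$ has rank $\kappa$. The pairs $(L_i,R_i)$ with $\operatorname{rk}(L_i\Delta')=\rho$ and $L_i\Delta'R_i=0$ have complex codimension
$$(m_y-\rho)(\kappa-\rho)+\rho m_u\ \ge\ \max\big\{\rho m_u,\ m_y\min\{\kappa-\rho,m_u\}\big\}.\tag{a5}$$
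Let $c(\kappa)$ be the minimum of the left side over $0\le\rho\le\min\{\kappa,m_y\}$. The sample tuples for which (2) vanishes at this $\Delta$ have real codimension at least $2Nc(\kappa)$.

One of $\rho/m_y$ and $(\kappa-\rho)/m_u$ is at least $\kappa/(m_y+m_u)$. So
$$c(\kappa)\ge m_ym_u\,\tau_\kappa,\qquad\tau_\kappa=\min\{1,\kappa/(m_y+m_u)\}.$$

A matrix of rank $\kappa$ is a rational function of the $\kappa$ rows and $\kappa$ columns through a nonsingular $\kappa\times\kappa$ submatrix. The matrices of rank $\kappa$ in $\mathcal P$ therefore form a set of dimension at most $\min\{q,\kappa(d_r+d_c)\}\le q\tau_\kappa$.

If $2Nm_ym_u>q$, this dimension is less than $2Nc(\kappa)$ for every $\kappa$. Almost every sample tuple then has no competitor. By Lemma 1(3), the frequencies are sufficient when $\operatorname{rk}E$ is large. The condition of Theorem 1 does not involve $E$, so they are sufficient whenever A3) holds.

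Now let $2Nm_ym_u\le q$. Then $J$ generically either has a kernel or is bijective. A nonzero element of the kernel lies in $\mathcal C$ by Lemma 2 and satisfies (4) by Sylvester's inequality. If $J$ is bijective, then $\mathcal C=\mathcal P$. The matrices of rank below $m_y+m_u$ form a set of dimension less than $q$, so $\mathcal P$ contains a matrix of rank at least $m_y+m_u$, and it satisfies (4). In both cases Theorem 1 shows that the frequencies are not sufficient. $\Diamond$

**Proof of Corollary 1.** By Lemma 1(3), the samples of the subsystems may be treated as independent variables. Use only the first $N-1$ frequencies at first, so that $\nu=2(N-1)$ satisfies $(\nu-1)\alpha\beta\ge1$.

At $\Phi=0$, the map $J$ is the direct sum, over pairs of subsystems, of the maps $\Phi_{hh'}\mapsto(L_{i,h}\Phi_{hh'}R_{i,h'})_i$. By (a4), none of them falls under E2). By the first step of the proof of Theorem 2 and Lemma 4(1), each is generically injective.

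For almost all subsystem samples, the rational map from $\Phi$ to these $N-1$ responses is thus an immersion almost everywhere. Its values with infinite fibers form a semialgebraic set of dimension less than $q$, the number of entries of $\Phi$. So almost every $\Phi$ lies in a finite fiber.

Let $\Phi'\ne\Phi$ belong to this fiber. The difference of their responses at $\lambda_N$ is a rational function of the subsystem samples at $\lambda_N$. It is not identically zero: when $G_{zv}(\lambda_N)=0$, its blocks are $L_{N,h}(\Phi'-\Phi)_{hh'}R_{N,h'}$. Almost every last sample therefore rejects each of the finitely many $\Phi'$. Fubini's theorem completes the proof. $\Diamond$

**Proof of Theorem 4.** By Lemma 1(3), it suffices to argue with sample tuples.

*Part 1.* Fix two parameter matrices whose difference has rank $\kappa\ge1$. Closing the loop with the first is an invertible rational change of the samples. So the tuples on which the two responses agree have real codimension at least $2Nc(\kappa)$.

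The pairs of this kind form a set of dimension $q+\kappa(m_v+m_z-\kappa)$. For $\kappa\le2$ this is less than $q+2(m_v+m_z)$, and (a5) gives $c(\kappa)\ge\mu$. For $\kappa\ge3$ it is at most $2q$. In that case $\rho\ge2$ or $\kappa-\rho\ge2$, so (a5) gives $c(\kappa)\ge2\mu$. In both cases the dimension is less than $2Nc(\kappa)$. The union of the exceptional sets over all pairs is therefore null.

*Part 2.* By transposition, assume $\mu=m_y$. Then $2Nm_y\le(m_v-1)m_z$. Let $e_1$ be the first unit vector of $\mathbb R^{m_v}$, and define
$$\phi(P)=\big(L_i(I-PT_i)^{-1}e_1\big)_{i=1}^N .$$
Take $L_i=[0\ \ L_i']$, so that $\phi(0)=0$. The derivative of $\phi$ at $0$ is $\dot P\mapsto(L_i'\dot P'\,T_ie_1)_i$, where $\dot P'$ is $\dot P$ without its first row. This is the map $J$ for $f=k=1$, $\nu=2N$ and the types $(m_v-1,m_y)$ and $(m_z,1)$.

Put $\sigma=\min\{m_z,\nu\}$, $\xi=\sigma/\nu$ and $\eta=1/\sigma$. Either $\xi$ is one of $p_1$, $1-p_1$, $1$, or $2\le\sigma\le\nu-2$ and $\sigma(\nu-\sigma)\ge\nu$. So $\xi\in\Lambda_\nu$, and hence $\eta=1/(\nu\xi)\in\Lambda_\nu$. Also $m_y\le\xi(m_v-1)$ and $1\le\eta m_z$. By Lemma 4(3), the derivative is onto for generic $L_i'$ and $T_i$.

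By the implicit function theorem, every nearby sample tuple admits a small real $P$ with $\phi(P)=0$. This $P$ is admissible. The plant $g^P$ has $G_{yv}(\lambda_i)=L_i(I-PT_i)^{-1}$, which annihilates $e_1$. By (2), $P+e_1\zeta^T$ is a competitor of $P$ for every small nonzero $\zeta\in\mathbb R^{m_z}$. $\Diamond$
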